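# Tree-based tensor formats over non-product densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the existence of best approximations with bounded tree-based rank extends from product measures to a probability measure $\mu$ with a density on a product space. The factors of a tensor may be arbitrary measurable functions. If $\mu$ gives positive mass to every product of sets of positive marginal measure, we prove that best approximations exist in $L^p(\mu)$, $1\le p\le\infty$, for every tree and every rank. No comparison with an injective norm is needed, and the approximating set may even be weakly dense. For connected measures with non-atomic marginals the condition is sharp: if it is violated, existence fails for every tree, every admissible rank and every $p$. In Sobolev spaces on a bounded Lipschitz domain, existence fails unless the domain is a product of intervals. We also construct a connected union of sixteen cubes in $\mathbb R^3$ on which an open set of $L^2$ functions has no best rank-one approximation.

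## 1 Introduction

Many numerical methods for functions of several variables minimise an error over a set of low-rank tensors. For the canonical rank the minimum need not be attained, even for an open set of targets [7]. An important reason for using the Tucker, Hierarchical Tucker and Tensor Train formats is that they avoid this defect in the usual tensor spaces (see [12]). Existence results in infinite dimension go back to Uschmajew [18] and to Falcó and Hackbusch [8]. The theorem of Falcó, Hackbusch and Nouy [9] for general trees assumes reflexivity and that the norm at each vertex dominates an injective norm. It proceeds through the weak closedness of the set of tensors with bounded tree-based rank. Later work on Sobolev spaces over product domains [1] and on projective tensor products [17] also relies on continuous product functionals.

These hypotheses suit the $L^p$ spaces of a product measure. In regression with dependent inputs (see [15] for the statistical setting), or for a differential equation on a ball, the underlying measure is not a product. If its density is bounded below by a positive product function, enough product functionals remain continuous. In general there may be none. In finite dimension, zero weights are known to cause difficulties. Gillis and Glineur [11] give a $2\times2$ matrix with a missing entry and no best rank-one approximation, and related failures of closedness occur for semiseparable matrices [19] and in rank-one tensor completion [13]. We know of no earlier criterion for existence in infinite dimension.

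This paper gives one for measures $\mu$ that have a density with respect to a product measure. The criterion is that $\mu$ vanishes on no product of sets of positive marginal measure. It says exactly that the $L^p(\mu)$ seminorm is a norm on the algebraic tensor space. So, for these spaces and with measurable factors, the hypothesis on the injective norm can be removed altogether. If $\mu$ is connected and has non-atomic marginals, no further improvement is possible, for any tree or any admissible rank.

Section 2 introduces measurable tensors and describes their level sets. Section 3 shows that, under the criterion, a tensor of bounded rank is controlled by its values on the set where the density is positive. It also gives an example in which no choice of norms on the factors satisfies the hypothesis of [9]. Section 4 contains the existence theorem, its converse and the resulting equivalence, Theorem 4. It ends with three results on domains in $\mathbb R^d$.

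## 2 Measurable tensors in the tree-based format

### 2.1 Definitions and notation

Let $D=\{1,\dots,d\}$ with $d\ge2$. Scalars are real. Let $\mu$ be a probability measure on a product $X=X_1\times\dots\times X_d$ of standard Borel spaces, with marginals $\mu_j$, and put $\lambda=\mu_1\otimes\dots\otimes\mu_d$. Except in Example 2, we assume throughout that
$$\mu\ll\lambda,\qquad\text{and we write}\qquad w=d\mu/d\lambda,\quad S=\{w>0\}.$$
This holds whenever $\mu$ has a density with respect to some product of $\sigma$-finite measures.

A *box* is a product $A=A_1\times\dots\times A_d$ of measurable sets. For $\alpha\subset D$ we write $X_\alpha$, $A_\alpha$, $\lambda_\alpha$ for the partial products, $\alpha^c=D\setminus\alpha$ and $j^c=D\setminus\{j\}$. The symbol $L^0$ denotes the space of classes of measurable functions, with convergence in measure. Put
$$\mathbf V_\alpha={}_a\bigotimes_{j\in\alpha}L^0(\mu_j)\subset L^0(\lambda_\alpha).$$

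We use the terminology of [9]. A *dimension partition tree* $T_D$ has root $D$ and the singletons as leaves, and every other vertex, as well as the root, is partitioned by its two or more sons. For $\mathbf u\in\mathbf V_D$, the *minimal subspace* $U_\alpha^{\min}(\mathbf u)$ is the smallest subspace $U\subset\mathbf V_\alpha$ with $\mathbf u\in U\otimes_a\mathbf V_{\alpha^c}$. The *tree-based rank* of $\mathbf u$ is the tuple of dimensions of these subspaces, for $\alpha\in T_D\setminus\{D\}$. A tuple $\mathfrak r=(r_\alpha)$ of positive integers is *admissible* if it is the tree-based rank of some tensor. We set
$$\mathcal{FT}_{\le\mathfrak r}=\{\mathbf u\in\mathbf V_D:\ \dim U_\alpha^{\min}(\mathbf u)\le r_\alpha\ \text{ for all }\alpha\in T_D\setminus\{D\}\}.$$
This set is invariant under tensor products of linear maps, and in particular under multiplication by an elementary tensor.

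We call the numbers $\dim U_j^{\min}(\mathbf u)$ the *leaf ranks*. If they are at most $r$, then
$$\mathbf u(x)=C(f_1(x_1),\dots,f_d(x_d))\tag{1}$$
with measurable maps $f_j:X_j\to\mathbb R^r$ and a multilinear form $C$.

**Definition 1.** We denote by $\mathcal{FT}_{\le\mathfrak r}(\mu)$ the set of functions in $L^0(\mu)$ that agree $\mu$-almost everywhere with a tensor of $\mathcal{FT}_{\le\mathfrak r}$. If $\mathbf E\subset L^0(\mu)$ is a normed space, a *best approximation* of $\mathbf v\in\mathbf E$ is a minimiser of $\|\mathbf v-\mathbf u\|_{\mathbf E}$ over $\mathbf u\in\mathcal{FT}_{\le\mathfrak r}(\mu)\cap\mathbf E$.

*Remark 1.* Measurable factors have to be allowed. If $p<\infty$ and the function (1) lies in $\mathcal{FT}_{\le\mathfrak r}(\mu)\cap L^p(\mu)$, then it is the limit in $L^p(\mu)$ of the tensors $\mathbf u\prod_j1_{\{|f_j|\le K\}}$, whose factors are bounded. So it belongs to every closed set that contains the tensors of $\mathcal{FT}_{\le\mathfrak r}$ with bounded factors.

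We need the following standard facts about the product measure (compare [8,9,18]).

**Lemma 1.** *The set $\mathcal{FT}_{\le\mathfrak r}$ is closed in $L^0(\lambda)$, and $\mathcal{FT}_{\le\mathfrak r}\cap L^2(\lambda)$ is weakly closed in $L^2(\lambda)$.*

*Proof.* Regard $\mathbf u\in L^0(\lambda)$ as a function of $(y,z)\in X_\alpha\times X_{\alpha^c}$. If it is a sum of $r$ products, its minors $\det(\mathbf u(y_a,z_b))$ of order $r+1$ vanish almost everywhere.

Conversely, suppose that they do, and let $s\le r$ be the largest order for which the minors do not vanish almost everywhere. By Fubini's theorem there is a non-zero minor of order $s$ whose bordering by almost every $(y,z)$ is zero. Expanding the bordered determinant gives
$$\mathbf u(y,z)=\sum_{a,b=1}^s c_{ab}\,\mathbf u(y,z_b)\,\mathbf u(y_a,z),\tag{2}$$
a sum of $s$ products. The points $y_a,z_b$ can be chosen outside any given null sets.

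Suppose that $\mathbf u$ has finite rank in this sense at every leaf. In (2) with $\alpha=\{1\}$, the slices $\mathbf u(y_a,\cdot)$ can be chosen to have the same property, so $\mathbf u\in\mathbf V_D$ by induction on $d$. Hence $\mathcal{FT}_{\le\mathfrak r}$ is defined within $L^0(\lambda)$ by the vanishing of minors, which passes to almost everywhere limits.

If $\mathbf u\in L^2(\lambda)$, the factors in (2) can be chosen square integrable. Then $s$ is the rank of the bilinear form $(\varphi,\psi)\mapsto\langle\mathbf u,\varphi\otimes\psi\rangle$. An upper bound on this rank is expressed by the vanishing of determinants $\det(\langle\mathbf u,\varphi_a\otimes\psi_b\rangle)$, and so passes to weak limits. ∎

### 2.2 Level sets of tensors with bounded rank

The next lemma is a case of the density theorem for semi-algebraic relations [2,10]; see [5] for general measures. We give a short direct proof. Here and in Lemma 3, the sampling argument is of the kind introduced by Clarkson and Shor [6].

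**Lemma 2.** *For $r\in\mathbb N$ and $\delta>0$ there is $\eta=\eta(d,r,\delta)>0$ with the following property. If $\mathbf u\in\mathbf V_D$ has leaf ranks at most $r$, $t\in\mathbb R$ and $\lambda(\mathbf u\ge t)\ge\delta$, then $\mathbf u\ge t$ almost everywhere on a box $A$ with $\lambda(A)\ge\eta$.*

*Proof.* By (1) it suffices to prove the following statement. Let $P\subset(\mathbb R^r)^d$ be defined by $k$ inequalities $q_l\ge0$, where each $q_l$ is affine in each of its $d$ arguments. Let $\nu$ be a product of $d$ probability measures with $\nu(P)\ge\delta$. Then $P$ contains a box whose measure is at least a positive constant depending only on $d,r,k,\delta$.

For $d=1$, take $P$ itself. For $d>1$, write $\nu=\nu_1\otimes\nu'$ and choose a closed cube $Q\subset\mathbb R^r$ such that the part of $P$ with first argument in $Q$ has measure at least $\delta/2$. Put $s=r(r+1)$. Draw $a$ from $\nu_1$ and $y_0,\dots,y_s$ from $\nu'$, independently. By Jensen's inequality, with probability at least $(\delta/2)^{s+1}$ the point $a$ lies in the polytope
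$$\Pi=\{b\in Q:\ (b,y_i)\in P\ \text{ for }0\le i\le s\}.$$

This polytope is defined by $M=2r+k(s+1)$ labelled affine inequalities. By Carathéodory's theorem, a point of $\Pi$ lies in the convex hull $\Delta$ of $r+1$ vertices, not necessarily distinct. Each vertex is the unique solution of $r$ of the corresponding equations. There are at most $M^s$ choices of labels. So for one fixed choice, with probability at least
$$\delta'=(\delta/2)^{s+1}M^{-s},$$
the set $\Delta$ is well defined and $a\in\Delta\subset\Pi$.

This choice involves at most $s$ of the points $y_i$, so we may assume that $\Delta$ depends only on $y_1,\dots,y_s$. The inclusion $\Delta\subset\Pi$ implies that $y_0$ lies in
$$P'=\{y:\ \Delta\times\{y\}\subset P\}.$$
By Fubini's theorem, $\nu_1(\Delta)\,\nu'(P')\ge\delta'$ for some $\Delta$. The set $P'$ is defined by the $k(r+1)$ inequalities obtained by inserting the vertices of $\Delta$ in the $q_l$. Apply the induction hypothesis to $P'$, and take the product of $\Delta$ with the resulting box. ∎

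In the other direction, a tensor that is small on most of $X$ is uniformly bounded on a large box.

**Lemma 3.** *For $r\in\mathbb N$ and $\varepsilon>0$ there is $\delta=\delta(d,r,\varepsilon)>0$ with the following property. If $\mathbf u\in\mathbf V_D$ has leaf ranks at most $r$ and $\lambda(|\mathbf u|\ge t)<\delta$, then $|\mathbf u|\le r^dt$ holds $\lambda$-almost everywhere on a box $B$ with $\mu(X\setminus B)\le\varepsilon$.*

*Proof.* Choose $m$ with $dr/(m+1)<\varepsilon/2$, and put $\delta=1/(2m^d)$. Use the representation (1). For each $j$ draw points $y_{j,1},\dots,y_{j,m}$ from $\mu_j$, all independently, and let
$$B_j=\Big\{y\in X_j:\ f_j(y)=\sum_ic_if_j(y_{j,i})\ \text{ for some }c\text{ with }\sum_i|c_i|\le r\Big\}.$$

Among any $m+1$ vectors of $\mathbb R^r$, choose a basis of their span with maximal volume. By Cramer's rule the remaining vectors have coordinates of modulus at most one in this basis. By symmetry among $m+1$ independent points, the expectation of $\mu_j(X_j\setminus B_j)$ is therefore at most $r/(m+1)$. Markov's inequality shows that, with probability greater than $1/2$,
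$$\mu(X\setminus B)\le\sum_j\mu_j(X_j\setminus B_j)\le\varepsilon .$$

Also with probability greater than $1/2$, we have $|\mathbf u|<t$ at all $m^d$ points of the sampled grid. When both events occur, multilinearity gives $|\mathbf u|\le r^dt$ on $B$. ∎

## 3 Topological tensor spaces over a non-product measure

**Definition 2.** The measure $\mu$ *charges all boxes* if $\mu(A)>0$ for every box $A$ with $\lambda(A)>0$. Otherwise it *misses a box*.

*Example 1.* The condition holds if $w>0$ almost everywhere, but $S$ may also be very small. Let $\mathbb T=\mathbb R/\mathbb Z$, let $O\subset\mathbb T$ be open and dense, and let $\mu$ be uniform on
$$S=\{x\in\mathbb T^d:\ x_1+\dots+x_d\in O\}.$$
The marginals are uniform, and $\lambda(S)=|O|$ can be arbitrarily small. For a box with $\lambda(A)>0$, the convolution $1_{A_1}*\dots*1_{A_d}$ is continuous, non-negative and not zero. Its integral over $O$ is positive, so $\mu(A)>0$.

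**Proposition 1.** *For $1\le p\le\infty$, the following are equivalent.*

*(a) The measure $\mu$ charges all boxes.*

*(b) The seminorm $\|\cdot\|_{L^p(\mu)}$ is a norm on ${}_a\bigotimes_jL^\infty(\mu_j)$.*

*(c) For all $r\in\mathbb N$ and $\delta>0$ there is $\varepsilon>0$ such that, for every $t>0$ and every $\mathbf u\in\mathbf V_D$ with leaf ranks at most $r$,*
$$\mu(|\mathbf u|\ge t)<\varepsilon\quad\Longrightarrow\quad\lambda(|\mathbf u|\ge t)<\delta.\tag{3}$$

*Proof.* Clearly (c) implies (b), and (b) applied to $1_A$ gives (a). Assume (a). We first show that, for each $\eta>0$,
$$\inf\{\mu(A):\ A\text{ a box},\ \lambda(A)\ge\eta\}>0.\tag{4}$$

Let $A^n$ be boxes with $\lambda(A^n)\ge\eta$. Along a subsequence, $1_{A_j^n}\to a_j$ weak\* in $L^\infty(\mu_j)$ for each $j$, where $a_j\ge0$ and $\int a_j\,d\mu_j\ge\eta$. Then $1_{A^n}\to\bigotimes_ja_j$ weak\* in $L^\infty(\lambda)$, because the elementary tensors span a dense subspace of $L^1(\lambda)$. Testing against $w$ gives
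$$\mu(A^n)\to\int\bigotimes_ja_j\,d\mu .$$
The limit is positive by (a), applied to the box $\prod_j\{a_j>0\}$. This proves (4).

Now suppose that $\lambda(|\mathbf u|\ge t)\ge\delta$. Lemma 2, applied to $\mathbf u$ or $-\mathbf u$, shows that $|\mathbf u|\ge t$ on a box of $\lambda$-measure at least $\eta(d,r,\delta/2)$. So (3) holds with $\varepsilon$ equal to the corresponding infimum in (4). ∎

The use of absolute continuity to pass to the limit in a product is familiar from games with incomplete information [16]. For $p<\infty$, condition (b) says that $L^p(\mu)$ is a Banach tensor space in the sense of [9], namely the completion of ${}_a\bigotimes_jL^\infty(\mu_j)$.

**Corollary 1.** *If $\mu$ charges all boxes, then $\mathcal{FT}_{\le\mathfrak r}(\mu)$ is closed in $L^0(\mu)$.*

*Proof.* Let $\mathbf u_n\in\mathcal{FT}_{\le\mathfrak r}$ converge in $\mu$-measure. The differences $\mathbf u_n-\mathbf u_m$ have uniformly bounded leaf ranks, so by (3) the sequence is Cauchy in $\lambda$-measure. Its limit lies in $\mathcal{FT}_{\le\mathfrak r}$ by Lemma 1, and it is also the limit in $\mu$-measure. ∎

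Weak closedness is a different matter. It can fail even for a bounded positive density.

**Proposition 2.** *There is a measure $\mu$ on $\mathbb T^2$, with uniform marginals and a bounded, almost everywhere positive density, for which the following hold.*

*(a) On $L^2(\mathbb T)\otimes_aL^2(\mathbb T)$, the norm of $L^2(\mu)$ does not dominate the injective norm, whatever norms are placed on the two factors.*

*(b) The elementary tensors are weakly dense in $L^2(\mu)$.*

*Proof.* Let $(q_n)$ be dense in $\mathbb T$ and put
$$F(s)=1+\sum_{n\ge1}\frac{2^{-n}}{\operatorname{dist}(s,q_n)}.$$
By subadditivity of the square root, $F^{1/2}$ is integrable, so $F$ is finite almost everywhere. But $F$ is integrable on no interval. Take $w(x,y)=c/F(x-y)$, with $c$ the normalising constant.

The continuous functionals on $L^2(\mu)$ are the maps $\mathbf u\mapsto\int k\mathbf u\,d\lambda$ with $\int k^2/w\,d\lambda<\infty$. Each such kernel $k$ lies in $L^2(\lambda)$ and defines an operator on $L^2(\mathbb T)$. If $k\neq0$, this operator has infinite rank. Otherwise Lemma 2 would give $|k|\ge t>0$ on a box $A_1\times A_2$ of positive measure, whereas
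$$\int_{A_1\times A_2}\frac{d\lambda}{w}=\frac1c\int_{\mathbb T}F(s)\,|A_1\cap(A_2+s)|\,ds=\infty,$$
since the last factor is continuous and not identically zero. In particular, no non-zero product functional $\varphi\otimes\psi$ is continuous. This proves (a).

For (b) we use a standard argument on locally linearly dependent operators (see [4]). Let $K_1,\dots,K_m$ be the operators associated with linearly independent continuous functionals. Choose $f$ so that $H=\operatorname{span}\{K_1f,\dots,K_mf\}$ has maximal dimension. Suppose that a non-trivial combination $K$ of the $K_i$ satisfies $Kf=0$. As $K$ has infinite rank, there is $f'$ with $Kf'\notin H$. For small $t\ne0$, the span of the vectors $K_i(f+tf')$ contains $Kf'$ and a small perturbation of a basis of $H$. This contradicts maximality.

So the vectors $K_if$ are linearly independent, and the numbers $\langle K_if,g\rangle$ can be prescribed by the choice of $g$. Hence every non-empty weakly open set contains some $f\otimes g$. ∎

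Our substitute for weak closedness is a compactness statement in the manner of Komlós' theorem [14]. Convex combinations increase the rank, but the bound on the rank is recovered in the limit.

**Theorem 1.** *Assume that $\mu\ll\lambda$ charges all boxes, and let $(\mathbf u_n)\subset\mathcal{FT}_{\le\mathfrak r}(\mu)$ be bounded in $L^1(\mu)$. Then there are convex combinations $\mathbf z_m\in\operatorname{conv}\{\mathbf u_n:n\ge m\}$ that converge in $\mu$-measure to an element of $\mathcal{FT}_{\le\mathfrak r}(\mu)$.*

*Proof.* Regard the $\mathbf u_n$ as tensors in $\mathcal{FT}_{\le\mathfrak r}$, and write $\|\cdot\|_1$ for the norm of $L^1(\mu)$. Markov's inequality and (3) show that $\sup_n\lambda(|\mathbf u_n|\ge t)\to0$ as $t\to\infty$.

For each $k$, Lemma 3 therefore gives boxes $B^{n,k}$ with $\mu(X\setminus B^{n,k})\le2^{-k-1}$, on which $|\mathbf u_n|$ is bounded by a constant independent of $n$. Replace $B^{n,k}$ by $\bigcap_{l\ge k}B^{n,l}$. The boxes now increase with $k$, and $\mu(X\setminus B^{n,k})\le2^{-k}$. Put
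$$\mathbf u_{n,k}=\mathbf u_n1_{B^{n,k}}\in\mathcal{FT}_{\le\mathfrak r}.$$

Along a diagonal subsequence we have, for every $k$,
$$\mathbf u_{n,k}\to\mathbf h_k\ \text{ weak* in }L^\infty(\lambda),\qquad\|\mathbf u_{n,k}\|_1\to a_k .$$
Lemma 1 gives $\mathbf h_k\in\mathcal{FT}_{\le\mathfrak r}$. Since $w\in L^1(\lambda)$, the convergence is also weak in $L^1(\mu)$. The numbers $a_k$ increase to a finite limit $a$. For $l\ge k$, the nesting of the boxes gives
$$\|\mathbf u_{n,l}-\mathbf u_{n,k}\|_1=\|\mathbf u_{n,l}\|_1-\|\mathbf u_{n,k}\|_1,\tag{5}$$
and hence $\|\mathbf h_l-\mathbf h_k\|_1\le a_l-a_k$. So $\mathbf h_k$ converges in $L^1(\mu)$ to some $\mathbf h$, and $\mathbf h\in\mathcal{FT}_{\le\mathfrak r}(\mu)$ by Corollary 1.

Within the subsequence, choose $n_1<n_2<\cdots$ such that $\mathbf y_l=\mathbf u_{n_l,l}$ satisfies $\|\mathbf y_l\|_1\le a_l+1/l$. By (5),
$$\limsup_{l\to\infty}\|\mathbf y_l-\mathbf u_{n_l,k}\|_1\le a-a_k .$$
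For every measurable $\varphi$ with $|\varphi|\le1$ and every $k$, it follows that
$$\limsup_{l\to\infty}\Big|\int\varphi\,(\mathbf y_l-\mathbf h)\,d\mu\Big|\le2(a-a_k).$$
Thus $\mathbf y_l\rightharpoonup\mathbf h$ in $L^1(\mu)$. By Mazur's lemma, there are convex combinations of $\{\mathbf y_l:l\ge m\}$ that converge to $\mathbf h$ in $L^1(\mu)$ as $m\to\infty$.

By the Borel–Cantelli lemma, for $\mu$-almost every $x$ we have $\mathbf y_l(x)=\mathbf u_{n_l}(x)$ for all large $l$. The same convex combinations of the $\mathbf u_{n_l}$ therefore converge to $\mathbf h$ in $\mu$-measure. ∎

## 4 On the best approximation in $\mathcal{FT}_{\le\mathfrak r}(\mu)$

### 4.1 Measures that charge all boxes

**Theorem 2.** *Assume that $\mu\ll\lambda$ charges all boxes. Let $\mathbf E$ be a Banach space, continuously embedded in $L^1(\mu)$, whose closed unit ball is closed in $L^0(\mu)$. Then, for every tree and every $\mathfrak r$, each $\mathbf v\in\mathbf E$ has a best approximation, and $\mathcal{FT}_{\le\mathfrak r}(\mu)\cap\mathbf E$ is weakly sequentially closed in $\mathbf E$.*

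*This applies to $L^p(\mu)$ for $1\le p\le\infty$, and to every reflexive space continuously embedded in $L^1(\mu)$.*

*Proof.* Let $\rho$ be the distance from $\mathbf v$ to $\mathcal{FT}_{\le\mathfrak r}(\mu)\cap\mathbf E$, and let $(\mathbf u_n)$ be a minimising sequence. It is bounded in $L^1(\mu)$. Take the convex combinations $\mathbf z_m$ of Theorem 1 and their limit $\mathbf h\in\mathcal{FT}_{\le\mathfrak r}(\mu)$. By convexity, $\limsup_m\|\mathbf v-\mathbf z_m\|_{\mathbf E}\le\rho$. Closed balls of $\mathbf E$ are closed in $L^0(\mu)$, so $\mathbf h\in\mathbf E$ and $\|\mathbf v-\mathbf h\|_{\mathbf E}\le\rho$.

By Egorov's theorem, if a sequence converges both weakly in $L^1(\mu)$ and in measure, the two limits agree. Now let $\mathbf u_n\in\mathcal{FT}_{\le\mathfrak r}(\mu)\cap\mathbf E$ converge weakly to $\mathbf u$. The corresponding $\mathbf z_m$ also converge weakly to $\mathbf u$, so $\mathbf u=\mathbf h\in\mathcal{FT}_{\le\mathfrak r}(\mu)$.

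The same fact and weak sequential compactness show that the unit ball of a reflexive $\mathbf E$ is closed in $L^0(\mu)$. For $L^p(\mu)$, pass to an almost everywhere convergent subsequence and, if $p<\infty$, use Fatou's lemma. ∎

In Proposition 2, then, the elementary tensors form a proper weakly dense subset of a Hilbert tensor space, and yet every function has a nearest elementary tensor.

*Example 2.* Absolute continuity cannot be dropped from Theorem 2. On $\mathbb T^2$, let $\sigma_\theta$ be the law of $(x,x+\theta)$ for uniform $x$. For irrational $\theta$, the measure $\mu=\frac13(\lambda+\sigma_0+\sigma_\theta)$ has uniform marginals and charges all boxes. Let $\mathbf v$ be $1$ on the support of $\sigma_0$, $-1$ on that of $\sigma_\theta$, and $0$ elsewhere. For $f\otimes g\in L^2(\mu)$ and $s=\|f\|_2\|g\|_2$,
$$3\|\mathbf v-f\otimes g\|_{L^2(\mu)}^2=s^2+\|1-fg\|_2^2+\|1+f\,g(\cdot+\theta)\|_2^2\ \ge\ s^2+2(1-s)_+^2\ \ge\ \tfrac23 .$$
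The value $2/3$ is approached by $f=g=\sqrt{2/3}\,\operatorname{sign}\sin(2\pi nx)$, along integers $n$ with $n\theta\to1/2$ in $\mathbb T$. Equality would require $s=2/3$ and $\int fg=s=-\int f\,g(\cdot+\theta)$. The equality case of the Cauchy–Schwarz inequality then gives $g(\cdot+\theta)=-g$. Since $\theta$ is irrational, all Fourier coefficients of $g$ vanish, which contradicts $s=2/3$.

### 4.2 Measures that miss a box

**Definition 3.** The measure $\mu$ is *connected* if the following holds. Whenever a measurable set $Z$ agrees $\mu$-almost everywhere, for each $i\in D$, with a set that does not depend on $x_i$, we have $\mu(Z)\in\{0,1\}$.

Every measure equivalent to Lebesgue measure on a connected open set $\Omega\subset\mathbb R^d$ is connected. Indeed, the indicator of such a set $Z$ is almost everywhere constant on each cube in $\Omega$.

**Theorem 3.** *Assume that $\mu\ll\lambda$ is connected, has non-atomic marginals and misses a box. For every tree and every admissible $\mathfrak r$, there is a bounded function $\mathbf v\notin\mathcal{FT}_{\le\mathfrak r}(\mu)$ that is a limit in $L^\infty(\mu)$ of bounded elements of $\mathcal{FT}_{\le\mathfrak r}(\mu)$.*

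The construction uses the tangent tensor that underlies the examples of [7], and hides its divergent term in the missing box. For $d=2$ and rank one, this is the mechanism of the example in [11].

*Proof.* *Step 1: a tensor with non-vanishing minors.* Choose Borel injections $t_j:X_j\to[0,1]$. Their laws are non-atomic, so by Fubini's theorem a non-zero polynomial in independent copies of the $t_j$ is almost surely non-zero.

Take a tensor of tree-based rank $\mathfrak r$, and map each of its leaf subspaces isomorphically onto the polynomials in $t_j$ of degree less than $r_j$. We obtain a polynomial $\mathbf g$ in $t_1,\dots,t_d$ with tree-based rank $\mathfrak r$. For each $i\in D$,
$$\mathbf g\ne0\quad\text{and}\quad\det\big(\mathbf g(y_a,z_b)\big)_{a,b=1}^{r_i}\ne0\qquad\text{almost everywhere},\tag{6}$$
where $y_a\in X_i$ and $z_b\in X_{i^c}$. This is because both expressions are non-zero polynomials.

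*Step 2: a maximal missing box.* Start from a box $A$ with $\lambda(A)>0=\mu(A)$. For $j=1,\dots,d$ in turn, replace $A_j$ by the set of all $y\in X_j$ for which $\{z\in A_{j^c}:(y,z)\in S\}$ is $\lambda_{j^c}$-null. Up to null sets, each step enlarges the box, and the box remains $\mu$-null. At the end,
$$\lambda_{j^c}\{z\in A_{j^c}:(y,z)\in S\}>0\qquad\text{for all }j\in D\text{ and }y\notin A_j.\tag{7}$$
Some side does not have full measure. We number the variables so that $\mu_1(A_1)<1$.

*Step 3: the limit.* With $\phi_j=1_{A_j}$, put
$$\mathbf u_\varepsilon=\frac1\varepsilon\,\mathbf g\prod_{j\in D}(\phi_j+\varepsilon)\in\mathcal{FT}_{\le\mathfrak r},\qquad\mathbf v=\mathbf g\sum_{j\in D}\prod_{l\ne j}\phi_l.\tag{8}$$
Since $\prod_j\phi_j=0$ holds $\mu$-almost everywhere, $\mathbf u_\varepsilon\to\mathbf v$ in $L^\infty(\mu)$ as $\varepsilon\to0$. We have $\mathbf v(x)=\mathbf g(x)$ if exactly one coordinate $x_j$ lies outside $A_j$, and $\mathbf v(x)=0$ if at least two do.

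*Step 4: use of connectedness.* Let $Z=X_1\times A_2\times\dots\times A_d$. By (7), $\mu(Z)>0$. Also $\mu(Z)\le1-\mu_1(A_1)<1$, since $\mu(A)=0$. So there is an index $i$, necessarily different from $1$, such that $Z$ does not agree $\mu$-almost everywhere with a set independent of $x_i$.

For $z\in X_{i^c}$, write $S^z=\{y\in X_i:(y,z)\in S\}$. Let $B$ be the set of $z$ such that
$$z_j\in A_j\ \ (j\ne1,i),\qquad\mu_i(S^z\cap A_i)>0,\qquad\mu_i(S^z\setminus A_i)>0.$$
Then $\lambda_{i^c}(B)>0$. Otherwise $Z$ would agree $\mu$-almost everywhere with the set defined by the first two conditions, which do not involve $x_i$. Since $\mu(A)=0$, almost every $z\in B$ has $z_1\notin A_1$.

*Step 5: a non-zero minor.* Write $r=r_i$. Consider the configurations
$$y_0\notin A_i,\qquad y_1,\dots,y_r\in A_i,\qquad z_0\in A_{i^c},\qquad z_1,\dots,z_r\in B$$
for which $(y_0,z_0)\in S$ and $(y_a,z_b)\in S$ for all $0\le a\le r$ and $1\le b\le r$.

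These configurations form a set of positive product measure. To see this, let $\beta(y_0,\dots,y_r)$ be the measure of the set of $z\in B$ with $(y_a,z)\in S$ for all $a$. The integral of $\beta$ over $(X_i\setminus A_i)\times A_i^r$ equals
$$\int_B\mu_i(S^z\setminus A_i)\,\mu_i(S^z\cap A_i)^r\,d\lambda_{i^c}(z)>0.$$
Wherever $\beta>0$, each of $z_1,\dots,z_r$ ranges over a set of positive measure, and so does $z_0$ by (7).

Suppose that $\mathbf u\in\mathbf V_D$ agrees with $\mathbf v$ almost everywhere on $S$. For almost every configuration,
$$\big(\mathbf u(y_a,z_b)\big)_{a,b=0}^r=\begin{pmatrix}\mathbf g(y_0,z_0)&0\\ *&\big(\mathbf g(y_a,z_b)\big)_{a,b=1}^r\end{pmatrix}.\tag{9}$$
The entries marked $*$ are values in the missing box, and they do not affect the determinant. By (6) the matrix is invertible. Hence $\dim U_i^{\min}(\mathbf u)>r_i$, which proves that $\mathbf v\notin\mathcal{FT}_{\le\mathfrak r}(\mu)$. ∎

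Together, Theorems 2 and 3 give the main result.

**Theorem 4.** *Let $\mu\ll\lambda$ be connected, with non-atomic marginals. The following are equivalent.*

*(a) The measure $\mu$ charges all boxes.*

*(b) For every tree, every admissible $\mathfrak r$ and every $1\le p\le\infty$, each function in $L^p(\mu)$ has a best approximation.*

*(c) For some tree, some admissible $\mathfrak r$ and some $1\le p\le\infty$, the set $\mathcal{FT}_{\le\mathfrak r}(\mu)\cap L^p(\mu)$ is norm closed.*

*Proof.* Theorem 2 shows that (a) implies (b). A set that contains a nearest point to every element is closed, so (b) implies (c). If (a) fails, Theorem 3 excludes (c), because convergence in $L^\infty(\mu)$ implies convergence in every $L^p(\mu)$. ∎

*Remark 2.* Neither additional hypothesis can be omitted. For the uniform measure on $(0,1)^2\cup(1,2)^2$, which is not connected, the problem splits into two problems for product measures. For the uniform measure on three points of $\{0,1\}^2$, which has atoms, rank two imposes no constraint. Both measures satisfy (c) and miss a box.

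### 4.3 Sobolev spaces on domains

The Sobolev spaces $H^{N,p}$ on a product of intervals are the main examples of tensor spaces in [9]. We now replace the product by a bounded open set $\Omega\subset\mathbb R^d$. Here $\mu$ is the uniform measure on $\Omega$, $X_j$ is the $j$-th projection of $\Omega$, and $N\ge0$.

**Theorem 5.** *Let $\Omega$ be bounded, connected and equal to the interior of its closure, and let $1<p<\infty$. Fix a tree and an admissible $\mathfrak r$. Every function in $H^{N,p}(\Omega)$ has a best approximation if and only if $\Omega$ is a product of intervals. Otherwise, some function in $C^\infty(\mathbb R^d)$ has none.*

*Proof.* For a product of intervals, apply Theorem 2. Otherwise $X\not\subset\overline\Omega$, so $X$ contains a non-empty open box $A$ disjoint from $\Omega$. We follow the proof of Theorem 3, keeping the sides open. Put
$$N_j=\{y\in X_j:\ (y,z)\in\Omega\ \text{ for some }z\in A_{j^c}\},$$
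and replace $A_j$ by $X_j\setminus\overline{N_j}$, for $j=1,\dots,d$ in turn. The box grows and remains disjoint from $\Omega$. For the final box, each $N_j$ is open, disjoint from $A_j$ and dense in $X_j\setminus A_j$. We may assume $A_1\neq X_1$.

Choose $\phi_j\in C^\infty(\mathbb R)$, positive on $A_j$ and zero elsewhere. Take $\mathbf g$ as in (6), with $t_j=x_j$, and define $\mathbf u_\varepsilon$ and $\mathbf v$ by (8). These functions are smooth, and $\mathbf u_\varepsilon\to\mathbf v$ uniformly on $\Omega$ with all derivatives.

The open set $Z=X_1\times A_2\times\dots\times A_d$ meets $\Omega$, because $N_1\ne\emptyset$. It does not contain $\Omega$, because $A_1\ne\emptyset$. So $Z$ has a boundary point in $\Omega$. Let $Q\subset\Omega$ be an open cube centred there. Then $Q_j$ meets $A_j$ for all $j\ge2$, and consequently $Q_1\cap A_1=\emptyset$. Moreover, $Q_i$ meets $N_i$ for some $i\ge2$. With $r=r_i$, take
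$$y_0\in Q_i\cap N_i,\qquad y_1,\dots,y_r\in Q_i\cap A_i,\qquad z_1,\dots,z_r\in Q_1\times\prod_{j\ne1,i}(Q_j\cap A_j),$$
and $z_0\in A_{i^c}$ with $(y_0,z_0)\in\Omega$.

These configurations form a non-empty open set. If $\mathbf u\in\mathbf V_D$ equals $\mathbf v$ almost everywhere on $\Omega$, then (9) holds for almost all of them, up to positive scalings of the rows and columns of its two diagonal blocks. Hence $\dim U_i^{\min}(\mathbf u)>r_i$. The distance from $\mathbf v$ to the format is zero and is not attained. ∎

On a smooth domain, a single function serves for all formats. The rank can jump from one to infinity in the limit, so the lower semicontinuity of $\dim U_\alpha^{\min}$ used in [9] has no counterpart there.

**Theorem 6.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with $C^1$ boundary. There is $\mathbf v\in C^\infty(\mathbb R^d)$ that is a limit of smooth elementary tensors in every $H^{N,p}(\Omega)$, but agrees almost everywhere on $\Omega$ with no element of $\mathbf V_D$. In particular, $\mathbf v$ has no best approximation for any tree, any $\mathfrak r$, any $N$ and any $1\le p\le\infty$.*

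*Proof.* Translate $\Omega$ so that $x_1+\dots+x_d$ attains its maximum over $\overline\Omega$ at the origin. Then $\Omega\subset\{\sum_jx_j<0\}$. Since the boundary is $C^1$, all sufficiently small $x\neq0$ with $\sum_jx_j\le-\frac2{3d}\max_j|x_j|$ lie in $\Omega$.

For small $\tau>0$ and $k\ge1$, put $s_k=\tau(4d)^{-k}$ and
$$J_{1,k}=(-3ds_k,-2ds_k),\qquad J_{j,k}=(s_k,2s_k)\quad(j\ge2).$$
For fixed $j$ these intervals are disjoint. Consider a cell $\prod_jJ_{j,k_j}$. If $k_1\le k_j$ for all $j$, then $\sum_jx_j<-2s_{k_1}$ and $\max_j|x_j|<3ds_{k_1}$ on the cell, so it lies in $\Omega$. Otherwise $\sum_jx_j>0$ on the cell, and it is disjoint from $\Omega$.

Choose non-zero $\phi_{j,k}\in C_c^\infty(J_{j,k})$ with $C^k$ norm at most $2^{-k}$. The series
$$\mathbf v=\sum_{k\ge1}\bigotimes_{j=1}^d\phi_{j,k}$$
converges uniformly with all derivatives. In the expansion of the elementary tensor
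$$\Big(\sum_{k\le K}\varepsilon^{-(d-1)k}\phi_{1,k}\Big)\otimes\bigotimes_{j\ge2}\Big(\sum_{k\le K}\varepsilon^k\phi_{j,k}\Big),$$
the term supported in the cell $(k_1,\dots,k_d)$ has coefficient $\varepsilon^{\sum_j(k_j-k_1)}$. For cells in $\Omega$ the exponent is non-negative, and it is zero only when all $k_j$ agree. As $\varepsilon\to0$, this tensor therefore converges on $\Omega$, with all derivatives, to the $K$-th partial sum of $\mathbf v$. This proves the first assertion.

Now take $y_k$ with $\phi_{1,k}(y_k)\ne0$, and $z_l$ with $(\bigotimes_{j\ge2}\phi_{j,l})(z_l)\ne0$, for $k,l\le K$. For $k\le l$ the point $(y_k,z_l)$ lies in $\Omega$, and $\mathbf v(y_k,z_l)\ne0$ exactly when $k=l$. If $\mathbf u\in\mathbf V_D$ equalled $\mathbf v$ almost everywhere on $\Omega$, the matrix $(\mathbf u(y_k,z_l))$ would be triangular and invertible for almost all such choices. Then $\dim U_1^{\min}(\mathbf u)\ge K$ for every $K$, which is impossible. ∎

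Finally, non-existence can be stable under perturbation of the target. Thus the phenomenon found in [7] for canonical rank two can occur already at rank one, where all tree-based formats coincide.

**Theorem 7.** *There is a connected open set $\Omega\subset\mathbb R^3$, the interior of a union of sixteen unit cubes, and a non-empty open subset of $L^2(\Omega)$ no element of which has a best approximation by elementary tensors.*

*Proof.* Divide $[0,2]\times[0,4]\times[0,4]$ into unit cubes. Label the unit intervals along the three axes, in order, by
$$i=0,1,\qquad j=0,2,3,1,\qquad k=2,0,1,3 .$$
Keep the cubes for which $m=i+j-k$ lies in $\{0,2,3,4\}$. Their values of $m$ in the layers $i=0$ and $i=1$, with rows $j$ and columns $k$, are
$$\begin{pmatrix}\cdot&0&\cdot&\cdot\\0&2&\cdot&\cdot\\\cdot&3&2&0\\\cdot&\cdot&0&\cdot\end{pmatrix},\qquad\begin{pmatrix}\cdot&\cdot&0&\cdot\\\cdot&3&2&0\\2&4&3&\cdot\\0&2&\cdot&\cdot\end{pmatrix}.$$
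These sixteen cubes are connected through faces. Let $\Omega$ be the interior of their union, and let $W_m$ be the union of the cubes with value $m$.

If $\mathbf u\in L^2(\Omega)$ is elementary and $t\ne0$, then $\sum_mt^m\,\mathbf u1_{W_m}$ is elementary on $\Omega$: multiply the three factors by $t^i$, $t^j$ and $t^{-k}$. Letting $t\to0$ shows that $\mathbf u1_{W_0}$ is a limit of elementary tensors. In particular, so is $1_{W_0}$.

We claim that if elementary tensors $\mathbf u_n$ converge to $1_{W_0}$ in $L^2(\Omega)$, then there are non-zero numbers $\varepsilon_n\to0$ such that
$$\varepsilon_n^{-m}\mathbf u_n\to1\quad\text{in }L^2(W_m),\qquad m=0,2,3,4.\tag{10}$$
We suppress the index $n$ and write $\mathbf u=f\otimes g\otimes h$. The cubes of $W_0$ are those labelled $(0,j,j)$ and $(1,j,j+1)$, and every labelled interval is a side of one of them. So for large $n$ the three factors are square integrable. Let $a_i,b_j,c_k$ be their means on the labelled intervals.

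On the cubes of $W_0$ we have $a_ib_jc_k\to1$. Integrating out two variables there shows that $f/a_i$, $g/b_j$ and $h/c_k$ tend to $1$ in $L^2$ of the respective intervals. Put $\varepsilon=a_1/a_0$. The limits $a_0b_jc_j\to1$ and $a_1b_jc_{j+1}\to1$ give $\varepsilon c_{j+1}/c_j\to1$. Hence, for all labels,
$$a_ib_jc_k=\varepsilon^i\,(a_0b_jc_j)\,\frac{c_k}{c_j}=\varepsilon^{i+j-k}(1+o(1)).$$
This proves (10), and $\varepsilon\to0$ because $\mathbf u\to0$ on $W_2$.

We show that, for all sufficiently small $\tau>0$, no function in the open ball
$$\mathcal O_\tau=\{\mathbf v\in L^2(\Omega):\ \|\mathbf v-1_{W_0}+\tau1_{W_2}\|<\tau^2\}$$
has a best approximation. Otherwise there are $\tau_n\to0$ and $\mathbf v_n\in\mathcal O_{\tau_n}$ with best approximations $\mathbf u_n$. Since $\|\mathbf v_n-\mathbf u_n\|\le\|\mathbf v_n-1_{W_0}\|\to0$, the claim applies. With $\mathbf u_n'=\mathbf u_n1_{\Omega\setminus W_0}$, we obtain
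$$\varepsilon_n^{-2}\mathbf u_n'\to1_{W_2},\qquad\tau_n^{-1}\mathbf v_n1_{\Omega\setminus W_0}\to-1_{W_2}\qquad\text{in }L^2(\Omega).$$
The first limit uses the absence of cubes with $m=1$. As $\varepsilon_n^2>0$, it follows that $\langle\mathbf v_n,\mathbf u_n'\rangle<0$ for large $n$. Therefore
$$\|\mathbf v_n-\mathbf u_n\|^2-\|\mathbf v_n-\mathbf u_n1_{W_0}\|^2=\|\mathbf u_n'\|^2-2\langle\mathbf v_n,\mathbf u_n'\rangle>0 .$$
Since $\mathbf u_n1_{W_0}$ is a limit of elementary tensors, this contradicts the optimality of $\mathbf u_n$. ∎

On a cube, by contrast, best approximations in $L^2$ always exist, and their error is controlled by the singular values of the matricisations [3].
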